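\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Least Kolmogorov Redundancy \\ of a Computable Code on a Countable Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\k{e}bowski showed that, on typical data of length $n$, a computable
Bayesian code ultimately exceeds the prefix Kolmogorov complexity $K$ by
less than one bit plus the length of a computable codeword for $n$. We
determine how far this margin can be lowered if the code may be any
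computable code and the source may be noncomputable.

An upper semicomputable margin is attained on some stationary source over
a countable alphabet if and only if it is at least $K(n)-O(1)$. The margin
$K(n)$ is impossible for Bayesian codes, for computable sources, and for
finite alphabets, yet a computable code attains it on a noncomputable iid
source. On the same source, the expected difference between the code
length and $K$ is bounded. More generally, for every iid law we find the
order of the least expected difference over all computable codes and all
namings of the symbols. For tails $2^{-k^\alpha}$, it is bounded exactly
when $\alpha\le 1/2$. Without stationarity the lower bound on margins
fails, even for recurrent Markov chains.
\end{abstract}

\section{How small can the margin be?}
\label{secIntro}

A computable code cannot beat Kolmogorov complexity by more than a
constant. This article asks how closely it can follow Kolmogorov
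complexity along a growing sample. The quantity of interest is the
Kolmogorov redundancy
\begin{align*}
  r_C(x):=|C(x)|-K(x)
\end{align*}
of a computable prefix code $C$.\footnote{Codes map nonempty strings over
$\N=\{1,2,\dots\}$ to binary strings, and $\log$ is the binary logarithm.
We put $\N_0=\N\cup\{0\}$ and $X^n=X_1\dots X_n$. All processes take values
in $\N$. ``Ultimately'' means for all sufficiently large $n$. A function is
upper (lower) semicomputable if it can be computably approximated from
above (below).}

\begin{definition}[margin]
Code $C$ has margin $f$ on a process $(X_n)$ if, almost surely,
$r_C(X^n)<f(n)$ holds ultimately.
\end{definition}

In the terminology of D\k{e}bowski \cite{Debowski09}, such a code is
$(\mathcal{X},f(n))$-superuniversal for a set $\mathcal{X}$ of full
measure. His Bayesian code consists of a codeword $c(n)$ for the length,
taken from a computable prefix code, and the Shannon-Fano codeword for a
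computable mixture of measures. He proved that it has margin $|c(n)|+1$ on
prior-almost every component of the mixture, whether computable or not. He
also suggested, without proof, that margins $o(K(n))+O(1)$ are
unattainable because $K$ oscillates.

Related work falls into three groups. Firstly, for many parametric models
Bayesian compression is known to be optimal exactly at the Martin-L\"of
random parameters \cite{VovkVyugin93,Debowski09b}. Secondly, the
oscillations of complexity are described by series tests for coin tossing
\cite{MartinLof71,MillerYu11}, and the growth of $r_C$ along binary
sequences is studied under the name of depth
\cite{Bennett88,MoserStephan17,BienvenuPorter24}. In particular, Bennett
observed that even computable sequences are deep infinitely often, see
\cite[Section 5]{MoserStephan17}. Thirdly, Solovay \cite{Solovay75}
constructed a computable upper bound on $K$ which is tight within a
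constant at infinitely many arguments. Such arguments necessarily form a
very sparse, namely hyperimmune, set \cite{BDMN15}.

Over a finite alphabet, a pigeonhole argument shows that every computable
code loses $\log n-O(1)$ bits on \emph{all} strings of certain lengths $n$
(Corollary \ref{corEnvelope}). The framework of \cite{Debowski09},
however, admits countable alphabets. There the argument breaks down, since
a noncomputable source may emit symbols which no algorithm can anticipate.
We will see that its conclusion fails as well, and that the answer depends
on how the symbols are named.

\begin{definition}[relabeling]
A relabeling of a process $(I_n)$ is a process $X_n=t_{I_n}$, where
$t_1,t_2,\dots$ are distinct natural numbers. The map $k\mapsto t_k$ need
not be computable.
\end{definition}

Relabeling preserves entropy, independence, stationarity, and the Markov
property. Our results are as follows, where $C_*$ is one fixed computable
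code.
\begin{enumerate}
\item No computable code has an upper semicomputable margin $f$ with
  $\sum_n2^{-f(n)}=\infty$ on any stationary process (Theorem
  \ref{theoLower}). Thus the suggestion of \cite{Debowski09} is true for
  stationary sources. Moreover, the functions $|c(n)|+O(1)$ are the only
  computable margins that such sources admit.
\item For every $f$ with $\sum_n2^{-f(n)}<\infty$, computable or not, every
  almost surely unbounded process has a relabeling on which $C_*$ has
  margin $f$ (Theorem \ref{theoUpper}). Hence $K(n)$ is, up to a constant,
  the least upper semicomputable margin for stationary sources. No
  computable Bayesian code attains it.
\item For nonstationary sources the suggestion is false. Code $C_*$ has a
  constant margin on a transient Markov chain, and any prescribed margin
  tending to infinity on a recurrent one (Examples \ref{exTransient} and
  \ref{exRecurrent}).
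\item For every iid law of infinite support, the least order of
  $\max_{l\le n}\E r_C(X^l)$ over all codes and relabelings is given by an
  explicit function of the probabilities (Theorem \ref{theoMean}). It can
  be bounded, also when the entropy is finite.
\end{enumerate}

Section \ref{secLower} contains the lower bounds on margins. Code $C_*$ is
built in Section \ref{secUpper}, and the expected redundancy is analyzed
in Section \ref{secMean}. Section \ref{secConclusion} lists what remains
open.

We borrow Solovay's device of attaching a program and its running time to
an object \cite[Theorem 2.1]{BDMN15}. We also use Barron's ``no
hypercompression'' argument \cite{Barron85}, summed over all lengths as in
\cite{Debowski09}. Our construction differs from Solovay's in that
tightness is obtained on random samples of every length. The lower bound
for stationary sources relies on two standard tools, systematic sampling
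\cite{Madow49} and mass transport \cite[Chapter 8]{LyonsPeres16}. Unlike
the oscillation theorems, it uses no effective knowledge of the measure or
of its support.

\section{Stationary sources obey the Kraft inequality}
\label{secLower}

Let us recall three classical facts \cite{Chaitin75,LiVitanyi97}:
\begin{enumerate}
\item[(F1)] If $\mu\ge0$ is lower semicomputable and
  $\sum_x\mu(x)<\infty$, then $K(x)\le-\log\mu(x)+O(1)$. In particular, an
  upper semicomputable $f$ satisfies $\sum_n2^{-f(n)}<\infty$ if and only
  if $f(n)\ge K(n)-O(1)$.
\item[(F2)] Every computable integer-valued $\ell$ with
  $\sum_x2^{-\ell(x)}\le1$ is the length function of a computable prefix
  code.
\item[(F3)] $K(z,y)=K(z)+K(y|z,K(z))+O(1)$.
\end{enumerate}

Throughout this section, $C$ is a computable prefix code and
$Q(x):=2^{-|C(x)|}$. By (F1), for every lower semicomputable $b\ge0$,
\begin{align}
  \label{Boost}
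  \sum_xQ(x)b(x)<\infty
  \quad\Longrightarrow\quad
  r_C(x)\ge\log b(x)-O(1).
\end{align}
In particular $r_C$ is bounded below, so its expectations are well
defined. We begin with the elementary pigeonhole bound, for which we claim
no novelty.

\begin{lemma}
\label{lemFinite}
Let $F_{v,n}$ be pairwise disjoint finite sets of strings, whose complete
lists are computable from $v,n\in\N$. For each $v$ and each power of two
$N$ one can compute $l(v,N)\in[N,2N)$ such that $r_C(x)\ge\log N-O(1)$ for
all $x\in F_{v,l(v,N)}$. The constant does not depend on $v$ or $N$.
\end{lemma}
\begin{proof}
Let $l(v,N)$ be the first $n\in[N,2N)$ that minimizes
$\sum_{x\in F_{v,n}}Q(x)$. Put $b=N$ on $F_{v,l(v,N)}$, and $b=0$ outside
these sets. Then $\sum_xQ(x)b(x)\le1$ and (\ref{Boost}) applies.
\end{proof}

\begin{corollary}
\label{corEnvelope}
Let $e:\N\to\N$ be computable. There are infinitely many $n$ such that
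$K(n)=O(\log\log n)$ and $r_C(x)\ge\log n-O(1)$ for all
$x\in\{1,\dots,e(n)\}^n$.
\end{corollary}
\begin{proof}
Take $F_{1,n}=\{1,\dots,e(n)\}^n$ and let the other sets be empty. The
length $l(1,N)$ is computable from $\log N$.
\end{proof}

Say that a process has a \emph{computable envelope} if, for some computable
$e$, almost surely $\max_{i\le n}X_i\le e(n)$ ultimately. On such a
process, no computable code has margin $O(K(n))$ or expected redundancy
$o(\log n)$. Every process over a finite alphabet has a computable
envelope. By the Borel-Cantelli lemma, so does every computable process
and every stationary process with a finite mean.

For a computable Bayesian code, the conclusion of Corollary
\ref{corEnvelope} holds for all $x\in\N^n$. Indeed, replacing $c(n)$ with a
shortest program for $n$ gives $r_C(x)\ge|c(n)|-K(n)-O(1)$, and we may take
the first $n\in[N,2N)$ with $|c(n)|\ge\log N$.

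The following bound needs no envelope.

\begin{theorem}
\label{theoLower}
Let $f:\N\to\N_0$ be upper semicomputable with $\sum_n2^{-f(n)}=\infty$.
For every computable prefix code $C$ and every stationary process,
\begin{align*}
  \limsup_{n\to\infty}\,[r_C(X^n)-f(n)]=\infty
  \quad\text{almost surely.}
\end{align*}
\end{theorem}

The theorem rests on the existence of a set of strings which has little
$Q$-weight but is hit by every stationary process with high probability.

\begin{lemma}[hitting set]
\label{lemHit}
Let $\varphi(1),\dots,\varphi(L)\in(0,1]$ be rationals with sum $A\ge1$.
There is a set $S$ of nonempty strings of length at most $L$, decidable
uniformly in $\varphi$, such that
\begin{align}
  \label{Cheap}
  \sum_{x\in S}\frac{Q(x)}{\varphi(|x|)}\le1
\end{align}
and every stationary process satisfies
\begin{align}
  \label{Hit}
  \Pr(X^n\notin S\text{ for all }n)\le\frac{21}{\sqrt A}.
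\end{align}
\end{lemma}

\begin{proof}
The \emph{peak} of a string is the leftmost occurrence of its largest
symbol. A string $x$ with the peak at position $i$ has \emph{shape} $(i,l)$,
where $l=|x|-i+1$. We first describe a procedure that marks shapes, and
then use it to select strings.

\emph{Step 1: Bundles.} Pairs $(i,l)\in\N^2$ with $i+l-1\le L$ are called
cells. Cell $(i,l)$ lies in row $i$ and column $l$, and has weight
$\varphi(i+l-1)$. Each row and each column weighs at most $A$. For $k\ge0$,
\emph{zone} $k$ consists of the cells with $2^k\le\min(i,l)<2^{k+1}$. It is
covered by $2^k$ rows and $2^k$ columns, so it weighs at most $s_k^2$,
where
\begin{align*}
  s_k:=\sqrt{2^{k+1}A}.
\end{align*}
Let $V_k(l)$ be the weight of the part of zone $k$ in columns smaller than
$l$. \emph{Bundle} $(k,m)$ consists of the cells $(i,l)$ of zone $k$ with
$m^2\le V_k(l)<(m+1)^2$. Zone $k$ has at most $s_k+1$ nonempty bundles, and
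they occupy disjoint intervals of columns. Order the bundles
lexicographically. A row read from left to right meets its bundles in this
order.

\emph{Step 2: Marking.} Let $d$ be a common denominator of the weights.
The input of the procedure is a set $R$ of rows and an offset
$u_B\in\{0,1/d,\dots,(d-1)/d\}$ for each nonempty bundle $B$. The bundles
are processed in order. A cell of $B$ is \emph{active} if its row belongs
to $R$, its row has no mark in an earlier bundle, and the cells of $B$ to
its left in that row weigh less than $1$ in total. Scan the active cells of
$B$ by increasing rows, each row from left to right, and add their weights
to a counter started at $u_B$. Mark a cell if adding its weight raises the
integer part of the counter.

The procedure has the following properties.
\begin{enumerate}
\item[(a)] Whether $(i,l)$ is marked depends on $R$ only through
  $R\cap[1,i]$. This follows by induction on bundles.
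\item[(b)] If the offsets are independent and uniform, the probability
  that a cell is marked is at most its weight. Indeed, the set of active
  cells of $B$ does not depend on $u_B$. So, given the other offsets, the
  fractional part of the counter before each active cell is uniform.
\item[(c)] Each row has at most two marks. They all lie in one bundle,
  where the active cells of this row weigh less than $2$.
\item[(d)] An inactive cell in a row from $R$ has a mark to its left.
  Either there is one in an earlier bundle, or the active cells to its
  left in the same bundle weigh at least $1$.
\item[(e)] An initial part of a scan, of total weight $w$, contains more
  than $w-1$ marks.
\end{enumerate}

\emph{Step 3: The set $S$.} We use recursion on the largest symbol $t$. Let
$x$ have length at most $L$, largest symbol $t$, and shape $(i,l)$. Put
\begin{align*}
  R(x):=\{j\in[1,i]:\text{ no prefix of }x_{i-j+1}\dots x_{i-1}
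  \text{ is in }S\}.
\end{align*}
Here a string counts as its own prefix, and for $j=1$ the string is empty.
Only symbols smaller than $t$ are involved, so $R(x)$ is already defined.
Put $x$ into $S$ if and only if $(i,l)$ is marked for the input $R(x)$ and
a vector of offsets $u^{(t)}$, common to all these $x$.

There are finitely many such $x$. By (b), for some $u^{(t)}$ the sum of
$Q(x)/\varphi(|x|)$ over the selected ones is at most the sum of $Q(x)$ over
all of them. We take the first such $u^{(t)}$, found by exhaustive search.
Thus $S$ is decidable, and summation over $t$ gives (\ref{Cheap}).

A sequence has at most two prefixes in $S$. To see this, let $x$ be the
shortest one. If an extension of $x$ has a different peak, then that peak
lies beyond $x$. The row of the extension is then excluded from its set
$R$, so the extension is not in $S$. The extensions with the same peak
share the row, the set $R$, and the offsets, so (c) applies to them.

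\emph{Step 4: Counting.} Extend the process to a stationary process
$(X_s)_{s\in\mathbb{Z}}$. A \emph{window} is a block of at most $L$
consecutive variables. Call time $s$ \emph{missed} if no window starting at
$s$ is in $S$. Let $\delta$ be the probability of this event, which is the
left-hand side of (\ref{Hit}).

Let $a$ and $g$ be the largest integers in $[1,L]$ such that $X_s<X_0$ for
$-a<s<0$ and $X_s\le X_0$ for $0<s<g$. The windows whose peak is at time
$0$ are $X_{1-i}\dots X_{l-1}$, where $(i,l)$ runs over the cells of the
rectangle $[1,a]\times[1,g]$. Let $T$ be the number of these windows that
are in $S$. Let $W$ be the total weight of the cells in the rectangle for
which time $1-i$ is missed. Every window has exactly one peak. Shifting
each window so that it starts at time $1$, we obtain from stationarity that
\begin{align}
  \label{Transport}
  \E T=\E\#\{n:X^n\in S\}\le2,
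  \qquad
  \E W=A\delta.
\end{align}

Run the marking procedure with $R(X_{1-a}\dots X_0)$ and $u^{(X_0)}$. By
(a), a cell of the rectangle is marked exactly when its window is in $S$.
A cell counted in $W$ lies in a row from $R$ and has no mark to its left.
By (d) it is active. So $W$ is at most the weight of the active cells in
the rectangle.

Consider zone $k$. If one of its bundles lies within columns $1,\dots,g$,
then its active cells in the rectangle form an initial part of its scan.
By (e), their weight exceeds the number of their marks by less than $1$.
At most one bundle $(k,m)$ has cells both in columns $\le g$ and in columns
$>g$. Its part in columns $\le g$ weighs at most
$V_k(g+1)-m^2<2m+1\le2s_k+1$. Finally, zone $k$ meets the rectangle only if
$\min(a,g)\ge2^k$. Hence
\begin{align}
  \label{Rounding}
  W\le T+\sum_{k:\,2^k\le\min(a,g)}(3s_k+2).
\end{align}

The event $\min(a,g)\ge h$ cannot occur at two times $s<s'<s+h$, since this
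would give both $X_{s'}\le X_s$ and $X_s<X_{s'}$. By stationarity its
probability is at most $1/h$. Now (\ref{Transport}) and (\ref{Rounding})
yield
\[
  A\delta\le2+\sum_{k\ge0}2^{-k}(3s_k+2)\le6+15\sqrt A\le21\sqrt A.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoLower}]
Given $j\in\N$, approximate $f$ from above until we find $L_j$ and integers
$f_j(n)\ge f(n)$, $n\le L_j$, for which the weights
$\varphi_j(n):=2^{-f_j(n)-2j}$ sum to at least $4^j$. Let $S_j$ be the set
given by Lemma \ref{lemHit}. The function
\begin{align*}
  b(x):=\sum_{j:\,x\in S_j}\frac{2^{-j}}{\varphi_j(|x|)}
\end{align*}
is lower semicomputable, and $\sum_xQ(x)b(x)\le1$ by (\ref{Cheap}). So
(\ref{Boost}) gives $r_C(x)\ge f(|x|)+j-O(1)$ for $x\in S_j$, uniformly in
$j$. By (\ref{Hit}) and the Borel-Cantelli lemma, the process almost surely
has a prefix in $S_j$ for all large $j$. Thus $r_C(X^n)-f(n)$ is almost
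surely unbounded above.
\end{proof}

\section{One code attains every summable margin}
\label{secUpper}

The code $C_*$ reads certain symbols as instructions for compressing the
string in which they occur. The instructions are themselves a part of the
data. Solovay's device lets us transmit them at exactly their Kolmogorov
complexity.

A \emph{table} is a finitely supported function $q\ge0$ on nonempty strings
over $\N_0$, with rational values summing to at most $1$. It is represented
by a finite list. We also use the default distribution on these strings,
\begin{align*}
  \lambda(y):=\prod_{i=1}^{|y|}\frac{1}{2(y_i+1)(y_i+2)}.
\end{align*}

\begin{definition}[label]
A natural number $t$ is a label if, under a fixed computable pairing, it
encodes a program $\pi$ and a number $s$ such that the universal prefix
computer halts on $\pi$ in exactly $s$ steps and outputs a tuple
$(t_1,\dots,t_{k-1};q)$. Here $k\ge1$, the $t_j$ are natural numbers, and
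$q$ is a table. For a string $y$ over $\{0,\dots,k-1\}$ which contains $0$,
we write $t[y]$ for the string obtained by substituting $t$ for $0$ and
$t_j$ for each $j\ge1$.
\end{definition}

With $\pi$ and $q$ denoting the program and the table of label $t$, put
\begin{align*}
  Q_*(x):=\frac14\Big(\lambda(x)
  +\sum_{(t,y):\,t[y]=x}2^{-|\pi|}\big(q(y)+\lambda(y)\big)\Big).
\end{align*}
Being a label is decidable, and each $t$ in the sum occurs in $x$. Hence
$Q_*(x)$ is a positive rational computable from $x$. A program gives rise
to at most one label, so $\sum_xQ_*(x)\le3/4$. By (F2) there is a
computable prefix code $C_*$ with $|C_*(x)|=\lceil-\log Q_*(x)\rceil$. We
write $r_*$ for its redundancy.

Any sequence of tables $q_1,q_2,\dots$ \emph{generates} labels
$t_1,t_2,\dots$ as follows. Put $z_k:=(t_1,\dots,t_{k-1};q_k)$, and let
$t_k$ be the label of the lexicographically first shortest program for
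$z_k$. These labels are distinct. Define
\begin{align*}
  w_k(y):=2^{-K(y|z_k,K(z_k))},
  \qquad\text{so that}\quad\sum_yw_k(y)\le1.
\end{align*}
Table $q_k$ may be chosen after $w_{k-1}$ is known.

\begin{lemma}
\label{lemLabel}
For every string $y$ over $\{0,\dots,k-1\}$ which contains $0$,
\begin{align*}
  r_*(t_k[y])\le\log\frac{w_k(y)}{q_k(y)+\lambda(y)}+O(1).
\end{align*}
The constant does not depend on $k$, $y$, or the tables.
\end{lemma}
\begin{proof}
Let $x=t_k[y]$. By construction,
\begin{align}
  \label{Length}
  |C_*(x)|\le K(z_k)-\log(q_k(y)+\lambda(y))+3.
\end{align}
Among the symbols of $x$, label $t_k$ is the one whose program outputs the
longest tuple. So one algorithm recovers $z_k$, and then $y$, from $x$. By
(F3), $K(x)\ge K(z_k)-\log w_k(y)-O(1)$.
\end{proof}

For a process $(I_n)$, let $M_n:=\max_{i\le n}I_i$. Let $Y_n$ be the string
$I^n$ with every occurrence of $M_n$ replaced by $0$. The relabeled sample
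is then $X^n=t_{M_n}[Y_n]$. We write
\begin{align*}
  \mu_k(y):=\Pr(M_n=k,\ Y_n=y),\qquad n=|y|.
\end{align*}

\begin{theorem}
\label{theoUpper}
Let $f:\N\to\mathbb{R}$ satisfy $\sum_n2^{-f(n)}<\infty$. Every process
with $\sup_nI_n=\infty$ almost surely has a relabeling such that
\begin{align*}
  \lim_{n\to\infty}\,[r_*(X^n)-f(n)]=-\infty\quad\text{almost surely.}
\end{align*}
\end{theorem}
\begin{proof}
Choose $N_k$ with $\Pr(M_{N_k}\le k)\le2^{-k}$. Almost surely
$M_{N_k}>k$ for all large $k$, and therefore $n<N_{M_n}$ ultimately. Put
\begin{align*}
  Z_k:=\sum_{|y|\le N_k}2^{-f(|y|)}\mu_k(y).
\end{align*}
Each of these sums has finitely many nonzero terms, and
$\sum_kZ_k\le\sum_n2^{-f(n)}<\infty$. By rounding down we obtain tables
with
\begin{align}
  \label{TableAS}
  q_k(y)\ge\frac{2^{-f(|y|)}\mu_k(y)}{2Z_k}
  \qquad\text{for }|y|\le N_k,
\end{align}
where $q_k:=0$ if $Z_k=0$. Use the labels which they generate. By Lemma
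\ref{lemLabel}, almost surely and ultimately,
\begin{align*}
  r_*(X^n)-f(n)\le\log\xi_n+O(1),
  \qquad
  \xi_n:=\frac{Z_{M_n}w_{M_n}(Y_n)}{\mu_{M_n}(Y_n)}.
\end{align*}
Now $\sum_n\E\xi_n\le\sum_kZ_k\sum_yw_k(y)<\infty$. Hence $\xi_n\to0$
almost surely.
\end{proof}

\begin{corollary}
\label{corMain}
For an upper semicomputable $f:\N\to\N_0$ the following are equivalent:
\begin{enumerate}
\item[(i)] For some computable prefix code $C$ and some stationary process,
  $r_C(X^n)<f(n)$ holds ultimately with positive probability.
\item[(ii)] Code $C_*$ has margin $f$ on some iid process of finite
  entropy.
\item[(iii)] $f(n)\ge K(n)-O(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By (F1), condition (iii) says that $\sum_n2^{-f(n)}<\infty$. So (i) implies
(iii) by Theorem \ref{theoLower}. Theorem \ref{theoUpper}, applied to a
geometric distribution, shows that (iii) implies (ii). Clearly (ii)
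implies (i).
\end{proof}

Theorem \ref{theoLower} extends to every irreducible positive recurrent
Markov chain, since the law of such a chain is absolutely continuous with
respect to that of its stationary version. Two examples show that it does
not extend to transient or to null recurrent chains.

\begin{example}[a constant margin]
\label{exTransient}
Let $q_k$ be supported on the single string $(1,2,\dots,k-1,0)$, with
weight $1$ or $1/2$ according to the $k$-th toss of a fair coin. Put
$X_k:=t_k$. Lemma \ref{lemLabel} gives $r_*(X^n)=O(1)$ for all $n$ and all
outcomes. Since $t_k$ determines the earlier labels and the first $k$
tosses, $(X_k)$ is a homogeneous Markov chain with one bit of entropy per
step.
\end{example}

\begin{example}[a recurrent chain]
\label{exRecurrent}
Let $f(n)\to\infty$, however slowly. Split $\N$ into consecutive intervals
$B_1,B_2,\dots$ of lengths $L_1<L_2<\cdots$, to be chosen below, and regard
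each interval as an increasing string. Let $J_1,J_2,\dots$ be iid with
$\Pr(J_1=j)=1/(j(j+1))$. The concatenation $(I_n)=B_{J_1}B_{J_2}\cdots$ is
an irreducible recurrent Markov chain. Almost surely, for all large $j$:
\begin{enumerate}
\item[(i)] a value greater than $j$ occurs among $J_1,\dots,J_{j^2}$;
\item[(ii)] the value $j$ occurs at most once before the first greater
  value.
\end{enumerate}
Indeed, the probabilities of failure are $(j/(j+1))^{j^2}$ and
$(j+1)^{-2}$, and both are summable.

Suppose that time $n$ is the $s$-th position of the $b$-th concatenated
block, and let $J^*:=\max(J_1,\dots,J_b)$. Form a string $v$ by writing
$J_1\dots J_b$ with $J^*$ replaced by $0$, and appending $s$ if $J_b<J^*$
and $0$ otherwise. Call $I^n$ \emph{regular} if $J^*$ occurs once among
$J_1,\dots,J_b$ and $b\le(J^*)^2$. There are finitely many regular strings
with a given maximum $k$, and each is determined by $k$ and $v$. So we may
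define a table by $q_k(Y_n):=\lambda(v)$ for these strings.

For large $n$, apply (i) and (ii) to $j:=\max(J_1,\dots,J_{b-1})$. They
show that $b\le j^2$ and that $I^n$ is regular. Moreover, the entries of $v$
are at most $\max(j,L_{j-1})$. By Lemma \ref{lemLabel},
$r_*(X^n)\le-\log\lambda(v)+O(1)$, which is bounded in terms of $j$ and
$L_{j-1}$ alone. On the other hand, $n\ge L_j$. Choose the $L_j$ recursively
so that $f(n)$ exceeds that bound for all $n\ge L_j$. Then $C_*$ has margin
$f$ on the relabeled chain.
\end{example}

\section{The expected redundancy can be bounded}
\label{secMean}

On a stationary source, large redundancy occurs infinitely often. It may
nevertheless be unlikely at every fixed length. We now determine when this
can happen for iid sources.

Let $(I_n)$ be iid with $\Pr(I_1=k)=p_k$, where $p_1\ge p_2\ge\dots>0$.
Every iid law of infinite support is a relabeling of such a law. Put
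$\tau_k:=\sum_{j>k}p_j$ and
\begin{align*}
  G(n):=\max\{\min(1,mp_k)\log m:\ m,k\in\N,\ m\le n,\ m\tau_k\le1\}.
\end{align*}

\begin{theorem}
\label{theoMean}
For every relabeling of $(I_n)$ and every computable prefix code $C$,
\begin{align}
  \label{MeanLower}
  \max_{l\le n}\E r_C(X^l)\ge\frac{G(n)}{20}-O(1).
\end{align}
For a suitable relabeling,
\begin{align}
  \label{MeanUpper}
  \max_{l\le n}\E r_*(X^l)\le20\,G(n)+O(1).
\end{align}
\end{theorem}

In view of Lemma \ref{lemLabel}, we would like to have $q_k=w_k$. This is
circular, because $w_k$ depends on $q_k$. Instead we let $q_k$ imitate
$w_{k-1}$. The losses then nearly cancel when they are averaged over the
random value of the maximum.

\begin{lemma}
\label{lemTelescope}
Let $\Delta_n$ be the probability that $M_n=1$ or $M_n-1$ occurs in $I^n$.
There is a relabeling such that, for all $n$,
\begin{align*}
  \E r_*(X^n)\le\Delta_n\log(n(n+1))+O(1).
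\end{align*}
\end{lemma}

\begin{proof}
For $|y|=n$ put
\begin{align*}
  \bar\mu_k(y):=\Pr(Y_n=y\mid M_n=k),
  \qquad
  \nu_k(y):=\frac{\bar\mu_k(y)}{n(n+1)}.
\end{align*}
Then $\nu_k$ sums to $1$ over strings of all lengths. Choose $N_k$ so that
\begin{align}
  \label{Horizon}
  (1-\tau_k)^n\,n\log(2k(k+1))\le2^{-k}\qquad\text{for }n\ge N_k.
\end{align}
Let $w_0:=0$. Recursively, choose a table $\tilde w_{k-1}\le w_{k-1}$ with
\begin{align}
  \label{Approx}
  \sum_y\big(w_{k-1}(y)-\tilde w_{k-1}(y)\big)\le\frac1{N_k(N_k+1)},
\end{align}
and then a table $q_k$ with
\begin{align}
  \label{TableMean}
  q_k(y)\ge\tfrac14\big(\tilde w_{k-1}(y)+\nu_k(y)\big)
  \qquad\text{for }|y|\le N_k.
\end{align}
We use the labels generated by these tables.

Fix $n$ and write $M=M_n$ and $P_k=\Pr(M=k)$. From now on, $y$ runs over
strings of length $n$, the argument $y$ is suppressed, and terms of zero
probability are omitted. By Jensen's inequality, every function $v\ge0$
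satisfies
\begin{align}
  \label{Jensen}
  \sum_y\mu_k\log\Big(1+\frac{v}{\bar\mu_k}\Big)
  \le P_k\log\Big(1+\sum_yv\Big).
\end{align}
Lemma \ref{lemLabel} gives $r_*(X^n)\le\rho+\eta+O(1)$, where
\begin{align*}
  \rho:=\log\frac{w_M+\nu_M}{w_{M-1}+\nu_M},
  \qquad
  \eta:=\log\frac{w_{M-1}+\nu_M}{q_M+\lambda},
\end{align*}
and all functions are evaluated at $Y_n$.

First we bound $\eta$. If $M=k$ and $n\le N_k$, then
$\eta\le2+\log(1+(w_{k-1}-\tilde w_{k-1})/\nu_k)$. By (\ref{Approx}) and
(\ref{Jensen}), the conditional expectation of this bound is at most $3$.
If $M=k$ and $n>N_k$, then
$\eta\le\log(2/\lambda)\le1+n\log(2k(k+1))$, whereas $P_k\le(1-\tau_k)^n$.
Together with (\ref{Horizon}), this gives
\begin{align}
  \label{Eta}
  \E\eta\le4.
\end{align}

Next, shifting the index in the subtracted series, we have
\begin{align*}
  \E\rho=\sum_{k\ge1}\sum_y
  \Big[\mu_k\log\Big(1+\frac{w_k}{\nu_k}\Big)
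  -\mu_{k+1}\log\Big(1+\frac{w_k}{\nu_{k+1}}\Big)\Big].
\end{align*}
Both series converge by (\ref{Jensen}). Let $y$ contain $j\ge1$ zeros. If
$k\le\max y$, then $\mu_k(y)=0$ and the bracket is nonpositive. If
$k>\max y$, then
\begin{align*}
  \mu_k(y)=p_k^{\,j}\prod_{i:\,y_i\ne0}p_{y_i}\ \ge\ \mu_{k+1}(y)>0.
\end{align*}
In this case the bracket equals
\begin{align*}
  (\mu_k-\mu_{k+1})\log\Big(1+\frac{w_k}{\nu_k}\Big)
  +\mu_{k+1}\log\frac{1+w_k/\nu_k}{1+w_k/\nu_{k+1}}.
\end{align*}
The last fraction is at most $\max(1,\nu_{k+1}/\nu_k)$. So the bracket is
at most
\begin{align*}
  (\mu_k-\mu_{k+1})\log(n(n+1))
  +\mu_k\log\Big(1+\frac{w_k}{\bar\mu_k}\Big)
  +\mu_k\log\Big(1+\frac{\bar\mu_{k+1}}{\bar\mu_k}\Big).
\end{align*}
By (\ref{Jensen}), each of the last two terms sums to at most $1$ over $k$
and $y$. The first term telescopes:
\begin{align*}
  \sum_y\sum_{k>\max y}(\mu_k-\mu_{k+1})=\Pr(M=1+\max Y_n)=\Delta_n.
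\end{align*}
Hence $\E\rho\le\Delta_n\log(n(n+1))+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoMean}]
\emph{Upper bound.} Given $k$ and $n$, let
$m:=\min(n,\lfloor1/\tau_k\rfloor)$. Then $m\tau_k\le1$ and
$n/m\le1+2n\tau_k$, so
\begin{align}
  \label{Scale}
  \min(1,np_k)\log n\le\frac nm\,G(n)+\log\frac nm
  \le(1+2n\tau_k)(G(n)+1).
\end{align}
For $k\ge2$ it follows that
\begin{align}
  \label{ScaleTwo}
  \min(1,np_{k-1})\log n\le(3+2n\tau_k)(G(n)+1).
\end{align}
Indeed, if $np_k\le1$, then $n\tau_{k-1}\le n\tau_k+1$ and we use
(\ref{Scale}) for $k-1$. Otherwise both minima equal $1$ and we use
(\ref{Scale}) for $k$.

Let $n,k\ge2$. The probability that $M_n=k$ and $k-1$ occurs in $I^n$ is at
most $\Pr(M_n=k)$. By the union bound over the position of $k-1$, it is
also at most $np_{k-1}\Pr(M_{n-1}=k)$. Hence it is at most
\begin{align*}
  \min(1,np_{k-1})\,[\Pr(M_n=k)+\Pr(M_{n-1}=k)].
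\end{align*}
By symmetry, $\E\tau_{M_n}=\Pr(I_{n+1}>M_n)\le1/(n+1)$. Summing over $k$
and using (\ref{ScaleTwo}), we get
\begin{align*}
  \Delta_n\log n\le p_1^n\log n+10\,(G(n)+1).
\end{align*}
Since $p_1<1$ and $G$ is nondecreasing, Lemma \ref{lemTelescope} yields
(\ref{MeanUpper}).

\emph{Lower bound.} Let $X_i=t_{I_i}$ be any relabeling, and let $(m,k)$
attain $G(n)$. We may assume $m\ge2$. Choose a power of two $N$ with
$2N\le m<4N$, and let $t_j$ be the largest of $t_1,\dots,t_k$. Apply Lemma
\ref{lemFinite} to the sets of strings with a given largest symbol and a
given length. We obtain $l\in[N,2N)$ such that $r_C(x)\ge\log m-O(1)$ for
all strings $x$ of length $l$ with largest symbol $t_j$.

The sample $X^l$ is such a string if $I^l$ contains $j$ and no symbol
greater than $k$. Since $m/4<l<m$ and $p_j\ge p_k$, this event has
probability at least
\begin{align*}
  (1-\tau_k)^l\,(1-e^{-lp_k})
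  \ge\frac1e\cdot\frac{1-1/e}{4}\,\min(1,mp_k)
  \ge\frac{\min(1,mp_k)}{20}.
\end{align*}
As $r_C$ is bounded below, (\ref{MeanLower}) follows.
\end{proof}

\begin{corollary}
\label{corBounded}
Some computable code has bounded expected redundancy on some relabeling of
$(I_n)$ if and only if
\begin{align*}
  p_k\log(1/\tau_k)=O(\tau_k).
\end{align*}
For $\tau_k=2^{-k^\alpha}$ with $0<\alpha\le1$, the least order of
$\max_{l\le n}\E r_C(X^l)$ is $O(1)$ if $\alpha\le1/2$, and
$\Theta((\log n)^{2-1/\alpha})$ if $\alpha>1/2$.
\end{corollary}
\begin{proof}
Each term in the definition of $G$ is at most
$(p_k/\tau_k)\log(1/\tau_k)$, so the condition implies that $G$ is bounded.
The converse follows by taking $m=\lfloor1/\tau_k\rfloor$.

For $\tau_k=2^{-k^\alpha}$, the $p_k$ decrease by convexity, and
$p_k/\tau_k=\Theta(k^{\alpha-1})$. For $m\ge2$, the least admissible index is
$k=\lceil(\log m)^{1/\alpha}\rceil$, and it satisfies
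$1/2\le m\tau_k\le1$. Thus
$\min(1,mp_k)\log m=\Theta((\log m)^{2-1/\alpha})$.
\end{proof}

One might suspect that the labels must be so complex that they dominate the
length of the code. The last example shows that this is not so.

\begin{example}[both optima at once]
\label{exBoth}
Let $\tau_k=2^{-\sqrt k}$ and let $H<\infty$ be the entropy of $(p_k)$.
There is a single relabeling on which $C_*$ has margin $K(n)$ and
\begin{align*}
  \E r_*(X^n)=O(1),
  \qquad
  \E|C_*(X^n)|\le nH+O(\log^3n).
\end{align*}

To see this, let $N_k$ be a large constant multiple of
$4^{\lceil\sqrt k\rceil}$. Then (\ref{Horizon}) holds, and it implies
$\Pr(M_{N_k}\le k)\le2^{-k}$. Take for $q_k$ the average of a table
satisfying (\ref{TableAS}) with $f=K$ and a table satisfying
(\ref{TableMean}). Averaging costs one bit in each proof, so the first two
claims follow.

The tuple $z_k$ can be computed from $t_{k-1}$ and $O(\log N_k)$ further
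bits, which describe two things. The first is the largest multiple of
$1/(N_k(N_k+1))$ strictly below $\sum_yw_{k-1}(y)$. Approximating $w_{k-1}$
from below until the sum exceeds this number gives $\tilde w_{k-1}$. The
second is the slowest among the shortest programs for $1,\dots,N_k$. Its
running time reveals $K(1),\dots,K(N_k)$. All other ingredients are
computable, and we round them by a fixed algorithm. Since
$K(t_{k-1})\le K(z_{k-1})+O(1)$, we obtain
$K(z_k)\le K(z_{k-1})+O(\sqrt k)$, and thus $K(z_k)=O(k^{3/2})$.

From $\Pr(M_n>k)\le n2^{-\sqrt k}$ we get $\E K(z_{M_n})=O(\log^3n)$.
Finally, (\ref{Length}) and (\ref{Eta}) give
\begin{align*}
  \E|C_*(X^n)|\le\E K(z_{M_n})-\E\log\nu_{M_n}(Y_n)+O(1).
\end{align*}
Here $-\E\log\nu_{M_n}(Y_n)$ equals $\log(n(n+1))$ plus the conditional
entropy of $Y_n$ given $M_n$, and this entropy is at most $nH$.
\end{example}

\section{Conclusion}
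\label{secConclusion}

For stationary sources, the margins $|c(n)|+1$ of \cite{Debowski09} are, up
to constants, the only computable ones. The least upper semicomputable
margin is $K(n)$. Reaching it, or reaching a bounded expected redundancy,
requires a non-Bayesian code, an infinite alphabet, and a noncomputable
source. In this sense, noncomputability of the distribution can reduce the
redundancy of a computable code. By Corollary \ref{corEnvelope}, such
sources have no computable envelope. They mark the limits of the theory
and do not suggest a practical compressor.

Theorem \ref{theoUpper} allows arbitrary margins, whereas Theorem
\ref{theoLower} uses semicomputability. This leaves the following problem.

\begin{question}
Which functions $f$, with no assumption of effectiveness, are margins of a
computable code on some stationary source?
\end{question}

Theorem \ref{theoMean} determines the expected redundancy only up to a
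constant factor. For a geometric law it gives the order $\log n$. We do not
know the best coefficient, nor how it depends on the parameter.

\end{document}
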